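# On the Complexity of Learning a Horn Clause from a Metarule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metarule is a function-free Horn clause in which some predicate symbols are left open, to be filled in from positive and negative examples. We classify this task for every recursively enumerable class of headless metarules of bounded arity. The deciding parameter, *mixing width*, measures how widely the open symbols are spread over the highly connected parts of a metarule's core. If it is bounded, consistency and PAC learning take polynomial time with an NP oracle. If it is unbounded, consistency is A[2]-hard, and weak fixed-parameter learning with an NP oracle is possible exactly when all of A[2] has randomized fixed-parameter algorithms with an NP oracle. Hypotheses may be arbitrary adaptive combinations of subsumption tests. Assuming that W[1] is not nonuniformly fixed-parameter tractable, we also determine which classes are learnable without an oracle. The learning classification extends to clauses with heads when the number of predicate symbols in each test is bounded in terms of the metarule.

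## 1 Introduction

Gottlob, Leone and Scarcello [12] proved that deciding whether a short Horn clause fits given examples is $\Sigma_2^P$-complete. They traced this to the interaction of two difficulties, choosing a clause and checking it by subsumption. They also pointed out the practical meaning: unless the polynomial hierarchy collapses, the problem has no efficient translation into a formalism of NP strength.

Two questions remain. For which hypothesis languages do the two difficulties really interact? And does the interaction affect *learning*, where the output may be larger than the target, of another form, and only approximately correct?

We answer both questions for languages given by *metarules*, a standard form of bias in inductive logic programming (ILP) [18, 23]. Consider the following two metarules, where $R$ is fixed and $Z_1,\dots,Z_k$ are to be chosen from a given vocabulary:

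$$M_k:\quad \leftarrow \bigwedge_{1\le i<j\le k}R(X_i,X_j)\ \wedge\ Z_1(X_1)\wedge Z_2(X_1)\wedge\dots\wedge Z_k(X_1),$$

$$M'_k:\quad \leftarrow \bigwedge_{1\le i<j\le k}R(X_i,X_j)\ \wedge\ Z_1(X_1)\wedge Z_2(X_2)\wedge\dots\wedge Z_k(X_k).$$

They have the same graph and the same number of choices, and for both the check is a clique problem. Yet an NP oracle suffices to learn $M_k$, while learning $M'_k$ is hard for A[2], the parameterized counterpart of $\Sigma_2^P$.

We show that one parameter, mixing width, accounts for this difference in general. A recursively enumerable class of headless metarules of bounded arity falls into one of three cases, according to the cores of its members.

- **Bounded treewidth and boundedly many open symbols per connected component.** The class is PAC-learnable in polynomial time (Theorem 11).
- **Otherwise, bounded mixing width.** The class is PAC-learnable in polynomial time with an NP oracle (Theorem 10). The oracle is needed unless W[1] is nonuniformly fixed-parameter tractable (Theorem 11).
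- **Unbounded mixing width.** Weak learning in fixed-parameter time with an NP oracle is possible if and only if all of A[2] can be solved in randomized fixed-parameter time with that oracle (Theorem 10). If members of any prescribed mixing width can be generated in polynomial time, then weak polynomial-time learning with an NP oracle is equivalent to $\Sigma_2^P\subseteq \mathrm{BPP}^{\mathrm{NP}}$ (Theorem 12).

In the third case the complexity assumption is therefore necessary as well as sufficient.

The lower bounds apply to every hypothesis that inspects an example only through subsumption tests. This includes clauses of any shape, sets of clauses, decision trees, weighted votes, and arbitrary classifiers over clause features. Programs with recursion or invented predicates are not covered in general. Clauses with heads are treated in Theorem 13, under an additional restriction on the tests.

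## 2 Preliminaries and Previous Results

### 2.1 Complexity Theory

An algorithm is *fpt* if it runs in time $f(k)n^{O(1)}$, where $k$ is the parameter and $f$ is computable. We refer to [11] for the classes $\mathrm{W}[1]\subseteq\mathrm{W}[2]\subseteq\mathrm{A}[2]$.

The following problem, *$\exists\forall$ model checking*, is A[2]-complete under fpt reductions. Given a finite relational structure and a sentence $\exists x_1\dots x_k\,\forall z_1\dots z_k\,\psi$ with $\psi$ quantifier-free, decide whether the sentence holds. The parameter is the length of the sentence. The problem stays complete when all relations are at most binary [11].

We write $\mathrm{BPFPT}^{\mathrm{NP}}$ for the problems that have a bounded-error randomized fpt algorithm with an NP oracle. We call W[1] *nonuniformly fixed-parameter tractable* if $k$-Clique has circuits of size $f(k)n^{O(1)}$.

### 2.2 Inductive Logic Programming

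Fix a bound $r$. All predicate symbols have arity between $1$ and $r$. Until Section 4.3, a *clause* is a headless Horn clause without function symbols or constants, and an *example* is a ground headless Horn clause whose terms are constants. Both are treated as finite sets of atoms. We write $C\to e$, and say that $C$ *subsumes* $e$, if $C\vartheta\subseteq e$ for some substitution $\vartheta$. The same notation is used when $e$ is a clause.

**Definition 1.** A *metarule* is a clause $M$ in which some predicate symbols are declared *open*. Let $\Sigma$ be a finite vocabulary containing its other symbols. An *instance* of $M$ results from replacing each open symbol, at all its occurrences, by a symbol of $\Sigma$ of the same arity.

For a class $\mathcal M$ of metarules, the problem $\mathrm{Cons}(\mathcal M)$ has as input $M\in\mathcal M$, $\Sigma$, and sets $E^+,E^-$ of examples. It asks whether some instance subsumes every member of $E^+$ and no member of $E^-$. The parameter is the length $|M|$.

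A *core* of $M$ is a minimal subset $M^\circ\subseteq M$ with $M\to M^\circ$, where open symbols are treated as ordinary ones. It is unique up to isomorphism, and each of its endomorphisms is an automorphism. Corresponding instances of $M$ and $M^\circ$ subsume the same examples.

A *test tree* is a finite binary decision tree with clauses at its inner nodes and truth values at its leaves. An example is routed according to whether each clause it meets subsumes it.

**Definition 2.** A *learner* for $\mathcal M$ receives $M\in\mathcal M$, $\Sigma$, and a bound $n\ge2$ on the encoded length of $\Sigma$ and of each example. It draws examples from an unknown distribution, labelled by an unknown instance of $M$. It runs in time $\tau$ if:

1. on any data, it halts within $\tau$ steps and outputs a description, possibly succinct, of a test tree of depth at most $\tau$;
2. an accompanying deterministic algorithm evaluates the described tree on any example of length at most $n$ within $\tau$ steps.

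The class is *learnable* if, given $\varepsilon$ and $\delta$, a learner achieves error at most $\varepsilon$ with probability at least $1-\delta$. It is *weakly learnable* if a learner achieves error at most $1/2-1/\tau$ with probability at least $2/3$.

*Polynomial time* means that $\tau$ is polynomial in $|M|$, $n$ and, where present, $1/\varepsilon$ and $1/\delta$. *Fpt time* allows an extra computable factor $f(|M|)$. If an NP oracle is provided, both algorithms may use it.

We use the Occam bound [3]: with probability at least $1-\delta$, every member of a finite class $H$ that is consistent with $\varepsilon^{-1}\ln(|H|/\delta)$ random examples has error at most $\varepsilon$.

### 2.3 Complexity Results in ILP

Haussler [16], Kietz and Džeroski [17], and ten Cate, Funk, Jung and Lutz [4] derive non-learnability of clauses from NP-hard consistency problems. Cohen and Page [7] derive it from hard evaluation problems, following Schapire [27]. Neither argument applies to a learner with an NP oracle. SAT solvers are indeed used for PAC learning of tree-shaped concepts [5], and Cohen [6] learns clauses of bounded locality without any oracle. Metarules are usually compared by the size of their hypothesis spaces [8], which does not separate $M_k$ from $M'_k$.

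The $\Sigma_2^P$-completeness results of [12] concern exact consistency. The templates of that paper fix the predicates and leave the identification of variables open, whereas metarules do the reverse. We take from [12] the idea of expressing a universal quantifier by a negative example.

Subsumption itself is classified by the treewidth of cores. For fixed $w$, the relation $C\to e$ is decidable in polynomial time when the core of $C$ has treewidth at most $w$ [9]. For every recursively enumerable class of bounded arity whose cores have unbounded treewidth, it is W[1]-hard [13]. De Haan and Szeider [15] developed the general theory of fpt algorithms with SAT oracles. We know of no earlier structural classification of clause learning with such an oracle.

Our tools have the following origins.

- Mixing width is a coloured analogue of $\mathcal H$-treewidth [10]. Protopapas, Thilikos and Wiederrecht [24] prove a grid theorem for a related parameter, in which each component must miss one of $q$ colours and the bounds depend on $q$. We need bounds independent of the number of colours.
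- Lemma 5 adapts an argument of Reed and Wood [25]. The recursion in Lemma 6 follows Robertson and Seymour [26].
- Gaps at the second level of the hierarchy go back to Umans [28]. Hadamard codes were used for parameterized gaps by Lin [21]. Set cover gaps were used for learning lower bounds by Koch, Strassle and Tan [19].

## 3 The Metarule Learning Problem

The graph $G(M)$ has the variables of $M$ as vertices, two being adjacent if they occur in a common atom. For a set $C$ of variables, let $\partial C$ be its set of neighbours outside $C$. Let $\mathrm{op}(C)$ be the set of open symbols of atoms that contain a variable of $C$.

The *torso* of a set $X$ of variables is obtained from the subgraph induced by $X$ by making $\partial C$ a clique for every component $C$ of $G(M)-X$.

**Definition 3.** The *choice number* of $M$ is the maximum of $|\mathrm{op}(C)|$ over the components $C$ of $G(M)$. The *mixing width* $\mathrm{mw}(M)$ is the least $w\ge0$ for which some set $X$ of variables satisfies:

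1. the torso of $X$ has treewidth at most $w$;
2. $|\mathrm{op}(C)|\le w$ for every component $C$ of $G(M)-X$.

A class has *bounded* mixing width, treewidth or choice number if that quantity is bounded on the cores of its members.

Taking for $X$ all variables, or none, shows that mixing width is at most treewidth and at most choice number. It can be much smaller than both. The running examples $M_k$ and $M'_k$ are cores, and $X=\{X_1\}$ gives $\mathrm{mw}(M_k)=0$. For $M'_k$ the two conditions force $|X|\le w+1$ and $k-|X|\le w$, so $\mathrm{mw}(M'_k)\ge(k-1)/2$.

We first show that large mixing width forces a certain substructure. We then use that substructure to build hard distributions of examples.

### 3.1 Webs

**Definition 4.** A *web of order $t$* in $M$ consists of connected sets $B_1,\dots,B_t$ in $G(M)$ and atoms $A_1,\dots,A_t$ such that:

- the sets intersect pairwise, and no variable lies in more than three of them;
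- the atoms have pairwise distinct open symbols, and $A_i$ contains a variable of $B_i$.

A *separation* of a graph is a pair $(A,B)$ of sets that together contain all vertices, with no edge between $A\setminus B$ and $B\setminus A$. A set $W$ is *well-linked* if every separation satisfies
$$|A\cap B|\ge\min(|A\cap W|,|B\cap W|).$$

Besides Menger's theorem we use two known facts. First, if a family of connected vertex sets is pairwise intersecting, then some path meets all its members ([2]; see [25, Lemma 3.1]). Second, there is a positive integer $d=O(t\sqrt{\log t})$ such that a graph with no $K_{t+1}$ minor has at most $d$ times as many edges as vertices [20]. For $t\ge2$ put
$$h=dt^4,\qquad w_t=3th.$$

**Lemma 5.** *Let $W$ be a well-linked set of $w_t$ vertices in a graph $G$. Then $G$ has $t$ pairwise intersecting connected sets that have distinct representatives in $W$, with no vertex in more than two of the sets.*

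PROOF. Write $w=w_t$. The connected sets containing more than half of $W$ intersect pairwise, so some path $P$ meets them all.

We claim that there are $w/3=th$ disjoint paths from $W$ to $P$. Otherwise some set $S$ with $|S|<w/3$ meets all such paths. No component of $G-S$ contains more than half of $W$, since it would then meet both $W$ and $P$. The components can therefore be divided into two groups, each containing at most $2w/3$ vertices of $W$. Adding $S$ to both groups gives a separation with at least $w/3$ vertices of $W$ on each side. This contradicts well-linkedness.

We may assume that each of the $th$ paths meets $P$ only at its end. Cut $P$ into $t$ disjoint subpaths, each containing $h$ of these ends, and add to each subpath its $h$ paths. This gives disjoint connected sets $H_1,\dots,H_t$, where $H_i$ contains a set $W_i$ of $h$ vertices of $W$. By well-linkedness and Menger's theorem, for $i<j$ there is a family $\mathcal Q_{ij}$ of $h$ disjoint paths from $W_i$ to $W_j$.

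For any two of these families, consider the bipartite graph that joins intersecting paths. Suppose one such graph has a $K_{t+1}$ minor. At most one branch set avoids the first family. For each of $t$ other branch sets, take the union of its paths. These unions are connected and pairwise intersecting, and each vertex lies in at most two of them. Starting vertices of paths of the first family serve as distinct representatives.

Otherwise each of the bipartite graphs has at most $2dh$ edges. Choose $Q_{ij}\in\mathcal Q_{ij}$ uniformly and independently. Two given chosen paths meet with probability at most $2d/h=2/t^4$, and there are at most $t^4/8$ pairs of them. Hence some choice is pairwise disjoint. The sets $H_i\cup\bigcup_{j>i}Q_{ij}$ are then as required. □

**Lemma 6.** *If $M$ has no web of order $t\ge2$, then $\mathrm{mw}(M)<2w_t=O(t^6\sqrt{\log t})$.*

PROOF. Write $G=G(M)$ and $w=w_t$.

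*Step 1. For every set $W$ of $w$ variables there is a set $S$ with $|S|<w$ such that every component $C$ of $G-S$ satisfies*
$$|\mathrm{op}(C)|<w\qquad\text{or}\qquad |C\cap W|+|S|<w.\tag{1}$$

If $W$ is not well-linked, take a violating separation $(A,B)$ and put $S=A\cap B$. A component $C\subseteq A\setminus B$ has $|C\cap W|\le w-|B\cap W|<w-|S|$. The other side is symmetric.

Now let $W$ be well-linked. Add a new vertex for each open symbol, adjacent to all variables of the atoms with that symbol. Suppose there are $w$ disjoint paths from the new vertices to $W$. We may assume that each contains only one new vertex. Then the members of $W$ are joined by disjoint paths in $G$ to atoms with distinct open symbols. Extending each set of Lemma 5 by the path of its representative gives a web of order $t$, a contradiction.

So a set of fewer than $w$ vertices meets all paths from the new vertices to $W$. Let $S$ be its part in $G$. If a component $C$ of $G-S$ meets $W$, then every symbol in $\mathrm{op}(C)$ belongs to the separating set, and the first alternative of (1) holds. If $C$ avoids $W$, the second holds.

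*Step 2. Let $U$ be connected with $|\partial U|<w$. Then there is $X_U\subseteq U$ such that:*

- *every component $C$ of $G[U\setminus X_U]$ has $|\mathrm{op}(C)|<w$;*
- *$G[X_U\cup\partial U]$ has a tree decomposition with bags of size less than $2w$, in which $\partial U$ and each such $\partial C$ is contained in some bag.*

We use induction on $|U|$. If $|U\cup\partial U|\le w$, take $X_U=U$ and a single bag. Otherwise extend $\partial U$ by vertices of $U$ to a set $W$ of size $w$. Take $S$ from Step 1, and let $Y=W\cup(S\cap U)$ be the root bag.

Each component $U'$ of $G[U\setminus Y]$ is smaller than $U$ and lies in a component $C$ of $G-S$. Moreover,
$$\partial U'\subseteq Y\qquad\text{and}\qquad \partial U'\subseteq(C\cap W)\cup S.$$
If $|\mathrm{op}(C)|<w$, we keep $U'$ as a component outside $X_U$. Otherwise (1) gives $|\partial U'|<w$. We then apply induction to $U'$ and join the root to a bag containing $\partial U'$. The union of $Y\cap U$ and the resulting sets $X_{U'}$ is the required $X_U$.

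Applying Step 2 to each component of $G$ proves the lemma. □

### 3.2 From Constraints to Examples

A *system* $\Gamma$ has variables $y_1,\dots,y_t$ with finite domains, binary constraints, and disjoint nonempty groups $L_1,\dots,L_\kappa$ of *labels*, where $\kappa\ge1$. Group $j$ is attached to a variable $y_{\pi(j)}$, and each of its labels names a unary constraint on that variable. Put $L=\bigcup_jL_j$. Let $\|\Gamma\|$ be the maximum of $|L|$ and the domain sizes.

A set $T\subseteq L$ is *satisfiable* if its constraints and the binary constraints have a common solution. A *transversal* is a set with exactly one label from each group.

A core $M$ *hosts* $\Gamma$ if it has:

- pairwise intersecting connected sets $B_1,\dots,B_t$, with no variable in more than three of them;
- atoms $A_1,\dots,A_\kappa$ with distinct open symbols $Z_1,\dots,Z_\kappa$, where $A_j$ contains a variable of $B_{\pi(j)}$.

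If $\pi$ is injective, a web of order $t$ suffices. If $t=1$, a component with $\kappa$ open symbols suffices.

Let $M$ host $\Gamma$. Regard each label in $L_j$ as a new predicate symbol with the arity of $Z_j$. Let $\Sigma$ consist of the labels and the symbols of $M$ other than $Z_1,\dots,Z_\kappa$. For $T\subseteq L$, let $M[T]$ result from replacing each atom $Z_j(\bar v)$ by the atoms $u(\bar v)$ for $u\in T\cap L_j$. If $T$ is a transversal, $M[T]$ is an instance of $M$.

**The negative example $e^-$.** For a variable $v$ put $I(v)=\{i:v\in B_i\}$. Take any atom $A=p(v_1,\dots,v_s)$ of $M$. Take any assignment $\alpha$ to the $y_i$ with $i\in I(v_1)\cup\dots\cup I(v_s)$ that satisfies the binary constraints among them. Form the tuple of constants
$$\bar a=\big((v_1,\alpha|_{I(v_1)}),\dots,(v_s,\alpha|_{I(v_s)})\big).$$
For every such $A$ and $\alpha$, the example $e^-$ contains:

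- the atom $p(\bar a)$, if $p$ is none of the $Z_j$;
- the atoms $u(\bar a)$ for all $u\in L_j$, if $p=Z_j$ and $A\ne A_j$;
- the atoms $u(\bar a)$ for those $u\in L_j$ that $\alpha$ satisfies, if $A=A_j$.

Thus $e^-$ has at most $|M|\cdot\|\Gamma\|^{3r+1}$ atoms.

**The positive examples.** For a family $\mathcal T$ of subsets of $L$, let $e^+(\mathcal T)$ be the union of $e^-$ and one ground copy of $M[T]$ for each $T\in\mathcal T$. Each copy uses fresh constants. We say that $\mathcal T$ *covers* a set of labels if some member of $\mathcal T$ contains it.

**Lemma 7.**

a) *If $T$ is satisfiable, then $M[T]\to e^-$.*

b) *If $T$ is an unsatisfiable transversal, then $M[T]\not\to e^-$.*

c) *For every clause $Q$ with $Q\not\to e^-$ there is a set $T_Q\subseteq L$ such that, whenever $Q\to e^+(\mathcal T)$, the set $T_Q$ is unsatisfiable and covered by $\mathcal T$.*

PROOF. a) Given a solution $\sigma$, map $v$ to $(v,\sigma|_{I(v)})$.

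b) Suppose $\vartheta$ maps $M[T]$ into $e^-$. Taking first components gives an endomorphism of $M[T]$. This clause is $M$ with its symbols renamed injectively, so it is a core and the endomorphism is an automorphism. Composing with its inverse, we may assume that $\vartheta(v)=(v,a_v)$ for all $v$.

By construction, the assignments $a_v$ for the variables of one atom are restrictions of a common $\alpha$. Since $B_i$ is connected, all $a_v$ with $v\in B_i$ give the same value to $y_i$. These values satisfy the binary constraints, because any two of the sets $B_i$ intersect. The image of the atom replacing $A_j$ shows that they satisfy the label in $T\cap L_j$. Hence $T$ is satisfiable, a contradiction.

c) Fix a connected component $Q_0$ of $Q$ with $Q_0\not\to e^-$, and let $T_Q$ be the set of labels occurring in it. If $Q\to e^+(\mathcal T)$, then $Q_0$ maps into a single copy of some $M[T]$ with $T\in\mathcal T$. So $T_Q\subseteq T$ and $Q_0\to M[T_Q]$. By a), $T_Q$ is unsatisfiable. □

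Every clause that subsumes $e^-$ also subsumes $e^+(\mathcal T)$. So c) describes the only way in which a test can tell the two examples apart.

The *$c$-gap problem* for systems is to distinguish the following cases.

- **Yes:** some transversal is unsatisfiable.
- **No:** every unsatisfiable set has at least $c\kappa$ labels.

**Lemma 8.** *Let a weak learner for $\mathcal M$ be given, with or without an NP oracle. Consider inputs $M\in\mathcal M$ and $\Gamma$ such that the core of $M$ hosts $\Gamma$.*

a) *Let $\mathcal T$ be a random family, and let $\tau$ be the learner's time bound for the resulting examples. One run of the learner and $2\tau+1$ evaluations give a procedure that:*

- *accepts with probability above $0.6$ if some unsatisfiable transversal is always covered;*
- *accepts with probability at most $1/3$ if each unsatisfiable set is covered with probability at most $1/(6\tau^2)$.*

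b) *If the learner is fpt, then for some constant $c$ the $c$-gap problem on these inputs has a bounded-error randomized algorithm, with the same oracle, running in time $f(|M|)\|\Gamma\|^{O(1)}$ for a computable $f$.*

PROOF. a) Build the examples from the core. Run the learner on $M$ with the following distribution: with probability $1/2$ the negative example $e^-$, and otherwise a fresh positive example $e^+(\mathcal T)$. Let $H$ be its output. Draw $2\tau$ further positive examples, and accept if the value of $H$ on one of them differs from $H(e^-)$.

In the first case, Lemma 7b) shows that the data are labelled by an instance of $M$. With probability at least $2/3$, the error of $H$ is at most $1/2-1/\tau$. Then $H$ rejects $e^-$ and accepts $e^+(\mathcal T)$ with probability at least $2/\tau$. So we accept with probability at least $\frac23(1-e^{-4})>0.6$.

In the second case, fix any output $H$. The path followed by $e^-$ contains at most $\tau$ tests. By Lemma 7c), each has a different answer on a fresh positive example with probability at most $1/(6\tau^2)$. So we accept with probability at most $2\tau\cdot\tau/(6\tau^2)=1/3$.

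b) Let $m\ge\max(2,\|\Gamma\|)$, and let $s$ be the least power of two with $s^\kappa\ge m$. Give every label an independent uniform colour from $\{1,\dots,s\}$. For each $\gamma\in\{1,\dots,s\}^\kappa$, let $\mathcal T$ contain the set
$$\bigcup_{j\le\kappa}\{u\in L_j: u\text{ has colour }\gamma_j\}.$$
This family has at most $s^\kappa\le2^\kappa m$ members and covers every transversal. A fixed set $T$ with $|T|\ge c\kappa$ is covered with probability at most
$$s^{\kappa-|T|}\le m^{1-c}.$$

The vocabulary and the examples have length at most $m^{3r+2}$ times a computable function of $|M|$. Hence $\tau\le g(|M|)m^a$, where the computable function $g$ and the integer $a$ depend only on the learner and on $r$. Take $c=2a+2$ and $m=\max(2,\|\Gamma\|,6g(|M|)^2)$. Then $m^{1-c}\le1/(6\tau^2)$ and a) applies. Repetition reduces the error. □

It remains to create the gap. When the given sentence is false, one solution must satisfy several labels from the same group at once. For this reason the variables will hold short lists.

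**Lemma 9.** *For every integer $c\ge2$ there is an fpt reduction from $\exists\forall$ model checking to the $c$-gap problem. In the systems produced, $\pi$ is injective and the number of variables is bounded by a computable function of the sentence.*

PROOF. We may assume that all relations are at most binary. Let the sentence be $\exists x_1\dots x_k\forall\bar z\,\psi$. Let $F=\mathbb F_2^b$ be the smallest such vector space with at least as many elements as the structure. Read its members as elements of the structure through a fixed surjection. Put $\ell=2c$.

For each $S\subseteq\{1,\dots,k\}$ introduce a variable $y_S$ with domain $F^\ell\cup\{*\}$. Attach to it the group of labels $(S,a)$, $a\in F$. The label $(S,a)$ requires that $y_S=*$ or that $a$ is an entry of $y_S$. Thus $\kappa=2^k$.

Introduce also lists $\lambda_1,\dots,\lambda_k\in F^{\ell^2}$, and impose two conditions.

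1. For each $j$ there is an $S$ such that neither $y_S$ nor $y_{S\triangle\{j\}}$ is $*$, and $\lambda_j$ contains every sum of an entry of $y_S$ and an entry of $y_{S\triangle\{j\}}$.
2. For every choice of entries $x_1$ of $\lambda_1$, …, $x_k$ of $\lambda_k$, some $\bar z$ makes $\psi(\bar x,\bar z)$ false.

We express these by binary constraints. For condition 2, introduce separate variables $\bar x,\bar z$ for each of the $\ell^{2k}$ choices of positions. Both conditions then become Boolean combinations of relations of arity at most three. Add a Boolean variable for each subformula, obtaining a conjunction of constraints of arity at most four. Replace each of these constraints by a variable that ranges over its satisfying tuples and is tied to its arguments by binary constraints. For fixed $c$, all domains have polynomial size, and the number of variables depends only on the sentence.

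Suppose the sentence is true, with witness $\bar x\in F^k$. Consider the transversal
$$\Big\{\big(S,\textstyle\sum_{j\in S}x_j\big):S\subseteq\{1,\dots,k\}\Big\}.$$
In any solution of it, condition 1 puts $x_j$ into $\lambda_j$ for every $j$, which contradicts condition 2. So this transversal is unsatisfiable.

Suppose the sentence is false, and let $|T|<c\kappa$. Fewer than $\kappa/2$ groups contain more than $\ell$ labels of $T$. Give their variables the value $*$. For every other $S$, let $y_S$ list all $a$ with $(S,a)\in T$, padded arbitrarily. For each $j$, the $\kappa/2$ pairs $\{S,S\triangle\{j\}\}$ are disjoint, so one of them contains no $*$. Let $\lambda_j$ list the $\ell^2$ sums from that pair. Condition 1 now holds. Condition 2 holds because the sentence is false. So $T$ is satisfiable. □

### 3.3 The Classification

**Theorem 10.** *Let $\mathcal M$ be a recursively enumerable class of headless metarules of arity at most $r$.*

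1. *If $\mathcal M$ has bounded mixing width, then $\mathrm{Cons}(\mathcal M)$ is solvable in polynomial time with an NP oracle. Moreover, $\mathcal M$ is learnable in polynomial time with an NP oracle, with instances of the metarule as hypotheses.*
2. *Otherwise $\mathrm{Cons}(\mathcal M)$ is A[2]-hard, and the following are equivalent:*
   - (i) *$\mathcal M$ is weakly learnable in fpt time with an NP oracle;*
   - (ii) *the class of all headless metarules of arity at most $r$ is learnable in fpt time with an NP oracle;*
   - (iii) $\mathrm{A}[2]\subseteq\mathrm{BPFPT}^{\mathrm{NP}}$.

PROOF. *Membership for bounded mixing width.* Let $w$ be the bound. Using the oracle, delete atoms from $M$ until a core remains. Using it again, find a set $X$ as in Definition 3 and a tree decomposition of its torso of width at most $w$.

Let $C$ be a component outside $X$. Since $\partial C$ is a clique of the torso, $|\partial C|\le w+1$. Consider an example, a replacement of the at most $w$ symbols in $\mathrm{op}(C)$, and a map from $\partial C$ to the constants of the example. Ask the oracle whether the map extends to $C$ so that all atoms meeting $C$ are sent into the example. There are polynomially many such questions, and we store all the answers.

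Given these tables, deciding whether a particular instance subsumes an example is a constraint problem on $X$. Its constraints are the atoms inside $X$ and one table for each $\partial C$. Its graph is contained in the torso, so dynamic programming solves it in polynomial time.

The existence of a consistent instance is therefore an NP question about the examples and the tables. The oracle decides it and finds an instance by prefix search. There are at most $n^{|M|}$ instances, so the Occam bound gives a polynomial-time learner.

*Hardness of consistency.* Let the mixing width be unbounded. By Lemma 6, for every $t$ some core has a web of order $t$. Enumerating $\mathcal M$ finds one in time depending only on $t$. Thus every system produced by Lemma 9 can be supplied with a host in fpt time.

Apply Lemma 9 with $c=2$. Put $E^-=\{e^-\}$ and $E^+=\{e^+(\mathcal T_1),\dots,e^+(\mathcal T_\kappa)\}$, where
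$$\mathcal T_j=\{(L\setminus L_j)\cup\{u\}:u\in L_j\}.$$
Each $\mathcal T_j$ covers all transversals. So in the yes case, Lemma 7b) gives a consistent instance. Conversely, let $Q$ be a consistent clause. By Lemma 7c), $T_Q$ is unsatisfiable and has at most one label in each group. This is impossible in the no case.

*(i) implies (iii).* Take the constant $c$ of Lemma 8b). Apply Lemma 9 with this $c$, find a host as above, and run the algorithm of Lemma 8b).

*(iii) implies (ii).* Let $M$ have $k$ open symbols, and hence at most $n^k$ instances. Draw a sample of $\mu$ examples. We build a disjunction of instances in rounds. In each round, choose $k+1$ examples uniformly and independently from the positive examples not yet subsumed. Find an instance that subsumes these and no negative example of the sample, and add it to the disjunction. The target shows that such an instance exists.

This search reduces to $\exists\forall$ model checking. The structure lists the atoms of the sample as tuples (example, symbol, arguments). Unary relations mark the negative examples, each chosen example, each fixed symbol, and the permitted values of each open symbol. The sentence says that there exist $k$ symbols and $k+1$ successful substitutions such that every substitution fails on every negative example. Its length depends only on $M$. The symbols are found by fixing them one at a time. By (iii), and repetition to reduce the error, this takes fpt time with the oracle.

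An instance that subsumes less than a $1/n$ fraction of the remaining positive examples subsumes all the chosen ones with probability at most $n^{-(k+1)}$. So with probability at least $1-1/n\ge1/2$, a round removes at least a $1/n$ fraction. Hence $\rho=O(n\log\mu+\log(1/\delta))$ rounds suffice with probability at least $1-\delta/3$.

The output belongs to a class of at most $(n^k+1)^\rho$ disjunctions. Since $\rho$ is logarithmic in $\mu$, the Occam bound is met by a polynomial $\mu$. The oracle evaluates the hypothesis.

*(ii) implies (i).* Take $\varepsilon=1/4$ and $\delta=1/3$. □

Suppose every atom has its own open symbol, so that the metarule prescribes only the shape of the clause. Such a metarule is a core. If its mixing width is $w$, then each component $C$ outside $X$ meets at most $w$ atoms, so $|C\cup\partial C|\le rw$ and the treewidth is at most $rw$. For these languages the dividing line in Theorem 10 is therefore bounded treewidth. The example $M_k$ shows that treewidth is not the dividing line in general.

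## 4 Further Complexity Results

### 4.1 Learning without an Oracle

The next theorem completes the three cases of the introduction. Its algorithm follows Cohen's method for local clauses [6].

**Theorem 11.** *Let $\mathcal M$ be as in Theorem 10. If $\mathcal M$ has bounded treewidth and bounded choice number, it is learnable in polynomial time. Otherwise it is not weakly learnable in fpt time, unless W[1] is nonuniformly fixed-parameter tractable.*

PROOF. *Membership.* Let $w$ bound both quantities. By [9], the core can be computed in polynomial time by deleting atoms one at a time. Its components have at most $|M|n^w$ instances in total, and each can be tested in polynomial time. Output the conjunction of those that subsume all positive examples. It includes the components of the target's instance of the core, so it is consistent with the sample. There are at most $2^{|M|n^w}$ such conjunctions, and the Occam bound applies.

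*Hardness for unbounded choice number.* For every constant $c$, it is W[2]-hard to distinguish set cover instances with a cover of size $\kappa$ from those with none of size $c\kappa$ [22].

Given such an instance, form a system with one variable ranging over the universe. Each of $\kappa$ groups has one label for every available set, requiring the variable to lie outside that set. A set of labels is unsatisfiable exactly when its sets cover the universe. So this is an instance of the $c$-gap problem.

Any core with choice number at least $\kappa$ hosts the system, and one can be found by enumeration. By Lemma 8b), a weak fpt learner gives randomized fpt algorithms for W[2], and hence for Clique. Reducing the error and fixing the random bits gives circuits of size $f(k)n^{O(1)}$.

*Hardness for unbounded treewidth.* We use Schapire's evaluation argument [27]. Take $M$ itself as the target, reading its open symbols as ordinary ones. For every distribution on examples of length at most $n$, the learner provides a circuit of size polynomial in $\tau$ and $n$ with error at most $1/2-1/\tau$.

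By the minimax theorem and a Chernoff bound, a majority of $O(n\tau^2)$ such circuits is correct on all these examples. So $M\to e$ has circuits of size $f(|M|)n^{O(1)}$. This problem is W[1]-hard by [13]. □

### 4.2 The Polynomial Hierarchy

An arbitrary class may contain very few small metarules, which is why Theorem 10 uses parameterized classes. Since the bound in Lemma 6 is polynomial, denser classes admit a classical statement.

**Theorem 12.** *Let $\mathcal M$ be a class of headless metarules of arity at most $r$. Suppose that a polynomial-time algorithm, given $j$ in unary, outputs a member whose core has mixing width at least $j$. Then $\mathcal M$ is weakly learnable in polynomial time with an NP oracle if and only if $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

PROOF. *If part.* Whether a partial choice of symbols extends to a consistent instance is a $\Sigma_2^P$ question. Prefix search and the Occam bound give a learner.

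*Only if part.* Let $\Phi=\exists x\forall z\,E$ be a quantified Boolean formula. By padding, assume that $x\in\{0,1\}^m$ and that $E$ has length at most $m$. Let $F$ be the field of order $q$, where $q$ is the least power of two with $q\ge8m^2$. Let $P_x\subseteq F^2$ be the graph of the polynomial of degree less than $m$ with coefficient vector $x$.

Call $Y\subseteq F^2$ *harmless* if $|Y|\le2mq$ and, for every $x$ with $P_x\subseteq Y$, some $z$ makes $E(x,z)$ false. The algorithm of [14] lists, in polynomial time, all polynomials of degree less than $m$ that pass through more than $\sqrt{m|Y|}$ points of $Y$. Since $q>\sqrt{2m^2q}$, being harmless is an NP property.

By the Cook–Levin theorem, there are polynomially many binary constraints over constant-size domains, with a Boolean variable $y_\omega$ for each $\omega\in F^2$, whose solutions project exactly onto the characteristic vectors of the harmless sets. Attach to $y_\omega$ a group of two labels. The label $\mathrm{on}_\omega$ requires $y_\omega=1$, and $\mathrm{off}_\omega$ is always satisfied.

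If $x$ witnesses $\Phi$, then the transversal that switches on exactly the $q$ points of $P_x$ is unsatisfiable. If $\Phi$ is false, then every unsatisfiable set switches on more than $2mq$ points.

Colour the points independently and uniformly with $2q$ colours. For each colour, let $\mathcal T$ contain the set of all labels except the on-labels of points of that colour. Any $q$ points miss a colour, so the transversal above is always covered. A set that switches on more than $2mq$ points is covered with probability at most
$$2q\Big(1-\frac1{2q}\Big)^{2mq}\le2qe^{-m}.$$

Let the system have $t$ variables. Generate a member of $\mathcal M$ whose core has mixing width at least $2w_t$. By Lemma 6 this core has a web of order $t$, and the oracle finds both the core and the web. All examples have length polynomial in $m$, so $\tau$ is polynomial in $m$. For large $m$ we have $2qe^{-m}\le1/(6\tau^2)$, and Lemma 8a) decides $\Phi$ with bounded error. □

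In particular, the theorem applies to the running example $\{M'_k:k\ge1\}$.

### 4.3 Clauses with Heads

Now let metarules and examples have a head, whose predicate symbol is fixed and does not occur in bodies. Subsumption must map head to head. We treat the head as one more atom, so that every example has exactly one atom with this symbol. Cores are defined as before. Treewidth, choice number and mixing width are measured after deleting the head variables from the graph.

**Theorem 13.** *The statements about learning in Theorems 10 and 11 hold for metarules with heads, provided that each test in a hypothesis contains at most $f(|M|)$ distinct predicate symbols, where $f$ is a computable function chosen by the learner.*

PROOF. *Upper bounds.* The example determines the values of the at most $r$ head variables, so the algorithms treat them as constants. In Theorem 11, a body atom with only head variables counts as a component of its own, and every test includes the head. The head alone is also a test. All tests used are instances of parts of $M$, so they obey the restriction.

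*Lower bounds.* The proof of Lemma 6 applies unchanged to the graph without the head variables. Choose the hosting sets in this graph. Then $I(v)=\emptyset$ for each head variable $v$, so $e^-$ has a single constant for $v$ and a single head. In $e^+(\mathcal T)$, let all copies share these constants and use fresh ones elsewhere. Parts a) and b) of Lemma 7 remain valid, and the map in a) respects the shared constants.

Part c) is replaced by the following argument. Suppose $Q\not\to e^-$ and $\vartheta$ maps $Q$ into $e^+(\mathcal T)$. For each copy, consider the set of labels on the atoms that $\vartheta$ sends into it. If all these sets were satisfiable, the maps from Lemma 7a) would combine with the identity on $e^-$ to give $Q\to e^-$. So some subset of the labels of $Q$ is unsatisfiable and covered by $\mathcal T$.

There are at most $2^{f(|M|)}$ such subsets. The failure probability of each test in Lemma 8 therefore grows by at most this factor. Requiring $m\ge6\cdot2^{f(|M|)}g(|M|)^2$ in the proof of Lemma 8b) compensates for it.

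Finally, deleting the head variables changes treewidth by at most $r$. Subsumption into a structure with several head atoms reduces to trying each of them in turn. So the evaluation argument in Theorem 11 also carries over. □

We do not know whether the restriction on tests in Theorem 13 can be dropped, or what replaces mixing width for unbounded arity. Extending the lower bound of Theorem 10 to arbitrary hypotheses would give representation-independent hardness from a worst-case assumption. Obstacles to such results are known already for NP-hardness [1].
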